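\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bs}{\bar s}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{An Exact Formula for the Number of Inequalities Defining a Basic Closed Semialgebraic Set, with an Application to Canonical Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a formula for the least number of non-strict polynomial inequalities that define a given basic closed semialgebraic set. The formula is expressed through fans of orderings and holds over every real closed field. We deduce that a basic closed subset of $\real^m$ of constant local dimension can be defined by $m(m-1)/2+1$ inequalities, and that some compact spectrahedra need exactly this many. This settles a question raised by Averkov and Br\"ocker. It also decides Latorre's conjecture that $m$ constraints can replace the matrix constraint of canonical duality, when the replacement is required to be polynomial and to define the same set: $m$ constraints suffice for all linear pencils if and only if $m\le2$, and for generic pencils in every dimension. Finally, every $m$-dimensional polyhedron in $\real^m$ is defined by $m$ polynomials whose degrees are bounded in terms of $m$ and the number of facets only.

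\medskip\noindent\textbf{Keywords} Semialgebraic sets $\cdot$ Br\"ocker--Scheiderer theorem $\cdot$ Spectrahedra $\cdot$ Canonical duality theory
\end{abstract}

\section{Introduction}

We study the smallest $s$ for which there are polynomials $p_1,\dots,p_s$ with
\begin{equation}\label{eq:problem}
S=\{\sigma\in\real^m:\ p_1(\sigma)\ge0,\dots,p_s(\sigma)\ge0\}.
\end{equation}
A set that has such a description is called \emph{basic closed}, and we denote the smallest $s$ by $\bs(S)$. Our motivating case is the spectrahedron
\begin{equation}\label{eq:pencil}
S_G=\{\sigma\in\real^m:\ G(\sigma)\succeq0\},\qquad G(\sigma)=A+\sum_{i=1}^m\sigma_iC_i,
\end{equation}
where $A$ and the $C_i$ are symmetric $n\times n$ matrices.

In canonical duality theory \cite{Gao}, $S_G$ is the set of dual variables that can certify the global optimality of a critical point of a non-convex problem. Latorre \cite{Lat} proposed a potential reduction method on this set. For sensor network localization he replaced the matrix constraint by $m$ scalar constraints, and he conjectured informally that $m$ constraints should be enough in general, or at least in most reformulations \cite[Section 4]{Lat}. As we explain in Section 2, a polynomial replacement that is valid for all problem data exists exactly when $\bs(S_G)\le m$.

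The same question has a history in real algebraic geometry. By the theorem of Br\"ocker and Scheiderer \cite{Bro,Sch}, a finite system of strict inequalities in $\real^m$ can be reduced to $m$ inequalities, and the exact number for a given system is determined by fans of orderings \cite{ABR,Mar}. For non-strict inequalities the sharp general bound is $m(m+1)/2$. We know of no earlier formula for the number needed by a given closed set. For polyhedra, the work of Gr\"otschel and Henk \cite{GH}, Bosse, Gr\"otschel and Henk \cite{BGH}, and Averkov and Henk \cite{AH} led to the theorem of Averkov and Br\"ocker \cite{AB} that $m$ inequalities suffice.

Two issues are left open in \cite{AB}. First, Scheiderer's extremal examples have pieces of every dimension, and the authors ask whether the bound drops to $m$ for sets of constant local dimension. They report the upper bounds $2$ and $4$ of Pauluhn \cite{Pau} for $m=2,3$ as the only known results. Second, their construction for polyhedra does not work over arbitrary real closed fields, and so gives no degree bound in terms of the size of the input.

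This paper contains the following results.
\begin{itemize}
\item A formula for $\bs(S)$, valid for every proper basic closed subset of affine space over a real closed field (Theorem \ref{th:formula}).
\item The bound $\bs(S)\le\binom m2+1$ for basic closed sets of constant local dimension, which is attained by a compact spectrahedron for every $m\ge1$ (Theorems \ref{th:pure} and \ref{th:sharp}). Thus the bound $m$ fails for every $m\ge3$, even for convex sets.
\item Descriptions of $m$-dimensional polyhedra by $m$ polynomials, and of spectrahedra by $\binom m2+1$ polynomials, with degrees bounded independently of the coefficients (Corollary \ref{cor:degree}). These degree bounds are not explicit.
\item A rank condition that guarantees $\bs(S_G)\le m$, and the bound $\min\{m,\lceil\sqrt{2m}\rceil+1\}$ for generic pencils (Theorems \ref{th:rank} and \ref{th:generic}). The square root bound is an application of a theorem of \cite{AB}.
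\end{itemize}

Our tools, namely fans and gluing by the H\"ormander--\L ojasiewicz inequality, are those of the Br\"ocker--Scheiderer theory. Counting the polynomials that must vanish along nested subvarieties goes back to \cite{Sch} and, for faces of polytopes, to \cite{GH}. The new point is that obstructions of this kind are the only ones. We do not allow additional variables; for lifted descriptions see \cite{FGPST}. A different way to compare a matrix constraint with $m$ scalar ones, through the parameter of a barrier, is studied in \cite{SZ}.

Section 2 collects the background. Section 3 proves the formula. Section 4 derives the upper bounds, Section 5 constructs the extremal instances, and Section 6 concludes.

\emph{Notation.} Throughout, $m\ge1$ and $R$ is a real closed field. The symbols $\cl$ and $\inte$ refer to the Euclidean topology of $R^m$. An algebraic set is the zero set in $R^m$ of a family of polynomials. For an irreducible algebraic set $V$, we write $I(V)$ for its ideal and $R(V)$ for its function field. For a symmetric matrix $M$, $e_l(M)$ is the $l$th elementary symmetric function of its eigenvalues, a polynomial in the entries of $M$. We have $M\succeq0$ if and only if all $e_l(M)\ge0$, and in that case the number of vanishing $e_l(M)$ is the corank of $M$. In particular $\bs(S_G)\le n$.

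\section{Brief Review on Canonical Duality and on Fans}

\subsection{The Dual Feasible Set}

Consider the non-convex function
$$
P(x)=\tfrac12\|\Lambda(x)-d\|^2+\tfrac12x^TAx-c^Tx,\qquad \Lambda_i(x)=\tfrac12x^TC_ix-b_i^Tx .
$$
It equals $\max_\sigma\Xi(x,\sigma)$, where
$$
\Xi(x,\sigma)=\tfrac12x^TG(\sigma)x-\Big(c+\sum_i\sigma_ib_i\Big)^Tx-\tfrac12\|\sigma\|^2-d^T\sigma
$$
is the total complementarity function. If $(\bar x,\bar\sigma)$ is a critical point of $\Xi$ with $\bar\sigma\in S_G$, then $P(x)\ge\Xi(x,\bar\sigma)\ge\Xi(\bar x,\bar\sigma)=P(\bar x)$ for all $x$, so $\bar x$ is a global minimizer.

Every pair $(\bar x,\bar\sigma)$ is critical for the data $d=\Lambda(\bar x)-\bar\sigma$ and $c=G(\bar\sigma)\bar x-\sum_i\bar\sigma_ib_i$. Hence a fixed system of constraints on $\sigma$ selects the same critical points as $G(\sigma)\succeq0$ for all $(c,d)$ if and only if it defines $S_G$. This is the sense in which we read the conjecture of \cite{Lat}. We do not consider inner approximations that use prior knowledge of the solution.

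\subsection{The Real Spectrum and Its Fans}

The following facts are in \cite[Chapter 7]{BCR}. A point $\alpha$ of the \emph{real spectrum} $X$ of $R[\sigma]$ consists of an irreducible algebraic set $V=\supp\alpha$ and an ordering of $R(V)$. We identify $\alpha$ with the resulting sign map $R[\sigma]\to\{-1,0,1\}$, and write $f(\alpha)>0$ if $f$ has sign $1$. We regard a semialgebraic set as a subset of $X$ by means of any sign conditions that define it. This identification respects inclusions and Boolean operations. A point lies in an algebraic set $Z$ if and only if its support is contained in $Z$.

The space $X$ is compact in the topology inherited from $\{-1,0,1\}^{R[\sigma]}$, and in this topology semialgebraic sets are both open and compact. Compactness of subsets of $X$ always refers to this topology. We call $z$ a \emph{specialization} of $\alpha$, written $\alpha\to z$, if $f(z)>0$ implies $f(\alpha)>0$ for every polynomial $f$. A semialgebraic set that is closed in $R^m$ contains the specializations of its points.

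A \emph{fan} is a finite nonempty set $\Phi\subseteq X$ whose points have a common support, and which contains the product of any three of its sign maps. After a base point $\alpha_0\in\Phi$ is chosen, the operation $(\alpha,\beta)\mapsto\alpha\beta\alpha_0$ makes $\Phi$ a vector space over $\mathbb F_2$. If $f(\alpha_0)>0$, the sign of $f$ is a character of this group. We use three results of Br\"ocker on fields; see \cite[Chapters IV and VI]{ABR} and \cite[Chapter 3]{Mar}.

\begin{theorem}[Br\"ocker]\label{th:fans}
Let $V\subseteq R^m$ be an irreducible algebraic set.
\begin{enumerate}
\item[(a)] For each fan with support $V$ there is a valuation ring of $R(V)$ that is convex for all orderings of the fan, and on whose residue field they induce at most two orderings.
\item[(b)] A fan with support $V$ has at most $2^{\dim V}$ elements.
\item[(c)] Let $k\ge1$, and let $\mathcal U\subseteq\mathcal Y$ be sets of orderings of $R(V)$, each defined by a finite system of strict inequalities. If $|\Phi|$ divides $2^k|\Phi\cap\mathcal U|$ for every fan $\Phi\subseteq\mathcal Y$, then $\mathcal U=\mathcal Y\cap\{g_1>0,\dots,g_k>0\}$ for some nonzero $g_i\in R(V)$.
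\end{enumerate}
\end{theorem}

In (c), a nonempty intersection $\Phi\cap\mathcal U$ is a subgroup once the base point is chosen in it, and a complementary subgroup is a fan that meets $\mathcal U$ exactly once. It is therefore enough to check that fans in $\mathcal Y$ meeting $\mathcal U$ exactly once have at most $2^k$ elements.

The next two lemmas put standard arguments in the form that we need.

\begin{lemma}\label{lem:loj}
(a) Let $\mathcal K\subseteq X$ be compact. Let $f,g$ be polynomials such that $g(z)=0$ implies $f(z)=0$ for every specialization $z$ of a point of $\mathcal K$. Then there are an odd integer $N\ge1$ and an everywhere positive polynomial $\rho$ such that $f^N+\rho g$ has the sign of $g$ on $\mathcal K$.

(b) Let $S$ be closed and semialgebraic, let $W$ be algebraic, and let $f\ge0$ on $S\cap W$. Then some polynomial is nonnegative on $S$ and has the sign of $f$ on $W$.
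\end{lemma}

\begin{proof}
(a) Let $D=\{g=0,\ f\ne0\}$. For $\alpha\in\mathcal K$ and $z\in D$ there is a polynomial $q$ with $q(z)>0$ and $q(\alpha)\le0$. Since $D$ is compact, $\alpha$ lies in a set $\{q_1\le0,\dots,q_l\le0\}$ disjoint from $D$. Finitely many of these sets cover $\mathcal K$. Their union $C$ is a closed semialgebraic set on which $g=0$ implies $f=0$. The H\"ormander--\L ojasiewicz inequality \cite[Section 2.6]{BCR} gives $N$ and a positive polynomial $\rho$ with $2|f|^N\le\rho|g|$ on $C$. Using $|f|\le1+f^2$, we may take $N$ odd.

(b) Apply (a) to $\mathcal K=S\cap\{f\le0\}$ and a sum of squares $g$ with zero set $W$.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $\Phi$ be a fan, $\alpha\in\Phi$ and $\alpha\to z$. There is an irreducible algebraic set $U\supseteq\supp z$ such that every $\gamma\in\Phi$ has a specialization $\bar\gamma$ with support $U$, and either $U=\supp z$ or the points $\bar\gamma$ take at most two values. The map $\gamma\mapsto\bar\gamma$ preserves products of three sign maps.
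\end{lemma}

\begin{proof}
Let $V$ be the support of $\Phi$. Let $B\subseteq R(V)$ be the ring of quotients $a/b$ of polynomials with $b(z)\ne0$. Its convex hull $O_z$ for the ordering $\alpha$ is a valuation ring. A polynomial $f$ with $f(z)\neq0$ is a unit of $O_z$. If $f(z)=0$, then for all $a/b$ as above $b^2-a^2f^2$ is positive at $z$, hence at $\alpha$. So $f$ lies in the maximal ideal of $O_z$.

Let $O$ be the ring of Theorem \ref{th:fans}(a). Both $O$ and $O_z$ are convex for $\alpha$, so one contains the other. The larger one, $O'$, contains all polynomials and is convex for every $\gamma\in\Phi$. Thus $\gamma$ orders the residue field of $O'$ and defines a specialization $\bar\gamma$. The support $U$ of $\bar\gamma$ does not depend on $\gamma$, since $I(U)$ consists of the polynomials in the maximal ideal of $O'$. That ideal is contained in the maximal ideal of $O_z$, so $U\supseteq\supp z$. If $O'=O_z$, equality holds. If $O'=O$, there are at most two points $\bar\gamma$. Finally, $\bar\gamma$ is zero on $I(U)$ and agrees with $\gamma$ elsewhere, which gives the last assertion.
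\end{proof}

\section{Counting Formula for Basic Closed Sets}

\subsection{Reformulation of the Problem as a Chain of Algebraic Sets}

Fix a basic closed set $S\subseteq R^m$.

\begin{definition}
For $k\ge1$, a \emph{$k$-corner} is a fan of $2^k$ points, exactly one of which lies in $S$. We use that point as its base point. A corner \emph{collapses along} an irreducible algebraic set $U$ if each of its points has a specialization that has support $U$ and lies in $S$.
\end{definition}

The model of a $k$-corner is a set of $2^k$ points infinitely close to the vertex of the orthant $\real^k_+$, one for each sign pattern. This corner collapses along the vertex.

We attach to $S$ a sequence of algebraic sets. Put $Z_0=R^m$. For $j\ge1$, let $Z_j$ be the smallest algebraic set that contains
\begin{enumerate}
\item[(i)] the set $S\cap\cl(Z_{j-1}\setminus S)$, and
\item[(ii)] every $U$ along which a $k$-corner contained in $Z_{j-k}$ collapses, for $1\le k\le j$.
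\end{enumerate}
Then $Z_j\subseteq Z_{j-1}$. This is clear for the set in (i), and for the sets in (ii) with $k=1$. If $k\ge2$, a subgroup of index two is a $(k-1)$-corner in $Z_{j-k}$ that collapses along the same $U$. Note also that $S\cap Z_j$ is Zariski dense in $Z_j$ for $j\ge1$, because each $U$ in (ii) is the support of a point of $S$.

For an algebraic set $Z$, let $w(Z)$ be the largest $k$ such that $Z$ contains a $k$-corner, and let $w(Z)=1$ if it contains none.

\begin{theorem}\label{th:lower}
Let $S=\{p_1\ge0,\dots,p_s\ge0\}$. At every point of $Z_j$, at least $j$ of the $p_l$ vanish. If $Z_j\not\subseteq S$, then $j+w(Z_j)\le s$.
\end{theorem}

\begin{proof}
On a $k$-corner, each $p_l$ either vanishes identically or defines a character, and these characters have trivial common kernel. So at least $k$ of the $p_l$ take a negative value on the corner. If the corner collapses along $U$, each of these $k$ polynomials vanishes on $U$. Indeed, if $p_l(\gamma)<0$ and $\gamma\to\bar\gamma\in S$, then $p_l(\bar\gamma)=0$.

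We prove the first assertion by induction on $j$. The points where at least $j$ of the $p_l$ vanish form an algebraic set, so it suffices to consider (i) and (ii). In (ii), at least $j-k$ polynomials vanish on the corner, and $k$ others vanish on $U$. A point in (i) lies in the closure of a set on which $j-1$ fixed polynomials vanish and another fixed one is negative. Since the point lies in $S$, all $j$ vanish there.

For the second assertion, count the $j$ vanishing polynomials together with the $k$ that take a negative value on a $k$-corner in $Z_j$. If there is no corner, use a point of $Z_j\setminus S$.
\end{proof}

\subsection{Key Conditions and Reduction Result}

To prove the converse we add one inequality at a time. Let $Y\supseteq S$ be a basic closed set, which represents the inequalities already chosen. A chain of algebraic sets $R^m=T_0\supseteq T_1\supseteq\dots\supseteq T_s$ is \emph{admissible in $Y$}, of length $s$, if the following conditions hold.

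\smallskip\noindent{\bf (A1)} $Y\cap T_s\subseteq S$.

\smallskip\noindent{\bf (A2)} $S\cap\cl((Y\cap T_i)\setminus S)\subseteq T_{i+1}$ for $0\le i<s$.

\smallskip\noindent{\bf (A3)} If $Y\cap T_i$ contains a $k$-corner, then $i+k\le s$.

\smallskip\noindent{\bf (A4)} If a $k$-corner in $Y\cap T_i$ collapses along $U$, then $U\subseteq T_{i+k}$.

\begin{theorem}\label{th:reduction}
If there is a chain of length $s$ that is admissible in $Y$, then there are polynomials $p_1,\dots,p_s$ with $S=Y\cap\{p_1\ge0,\dots,p_s\ge0\}$.
\end{theorem}

\begin{proof}
We use induction on $s$. For $s=0$, (A1) gives $S=Y$. Let $s\ge1$.

A \emph{target of order $1$} is a singleton in $(Y\cap T_{s-1})\setminus S$. For $2\le l\le s$, a \emph{target of order $l$} is an $l$-corner in $Y\cap T_{s-l}$. Thus, for $1\le l\le s$, every $l$-corner in $Y\cap T_{s-l}$ contains a target. A polynomial \emph{hits} a target if it is negative at one of its points.

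It suffices to find a polynomial $p\ge0$ on $S$ that hits all targets. Indeed, the chain $T_0,\dots,T_{s-1}$ is then admissible in $Y\cap\{p\ge0\}$. Conditions (A1) and (A3) hold because this set contains no target, and (A2) and (A4) are inherited.

Let $\mathcal W$ be the family of algebraic sets $W$ such that $T_s\subseteq W\subseteq T_{s-1}$ or $T_{s-1}\subseteq W$. Call a polynomial \emph{good on $W$} if it is nonnegative on $S\cap W$, vanishes on $T_s$, and hits all targets contained in $W$. We show by Noetherian induction that every $W\in\mathcal W$ has a good polynomial. The case $W=R^m$ then proves the theorem. By (A1) there are no targets in $T_s$, so the zero polynomial is good on $T_s$. Now let $W\neq T_s$.

\smallskip\emph{Step 1: a solution outside a smaller algebraic set.}
Let $j\le s-1$ be the largest index with $W\subseteq T_j$, and put $k=s-j$. Choose an irreducible component $V$ of $W$ that is not contained in $T_{j+1}$. Among the points with support $V$, both $S$ and $Y$ are defined by strict inequalities, obtained by discarding the defining polynomials that lie in $I(V)$. By (A3) and Theorem \ref{th:fans}(c), there are polynomials $g_1,\dots,g_k\notin I(V)$ such that
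\begin{equation}\label{eq:generic}
S\cap V\quad\text{and}\quad Y\cap V\cap\{g_1>0,\dots,g_k>0\}
\end{equation}
have the same points with support $V$. Here denominators have been cleared by squares.

The symmetric difference of the sets in \eqref{eq:generic} is compact, and it is covered by the sets $\{h=0\}$ with $h\notin I(V)$. Taking a product, we obtain one $h\notin I(V)$ that vanishes on it. After multiplying by further polynomials outside $I(V)$, we may assume that $h$ also vanishes on $T_{j+1}$, on the other components of $W$, and on $\{g_1\cdots g_k=0\}$. Put
$$
g=h^2g_1,\qquad W'=W\cap\{g=0\}.
$$
Then $W'\ne W$. If $k=1$ we have $T_s\subseteq W'\subseteq T_{s-1}$, and
\begin{equation}\label{eq:contains}
T_{s-1}\subseteq W'\quad\text{if }k\ge2.
\end{equation}
Hence $W'\in\mathcal W$.

The points of a target share their support, so a target in $W$ lies either in $W'$ or in $W\setminus W'$. A target in $W\setminus W'$ has order at least $k$ because it misses $T_{j+1}$, and at most $k$ by (A3). On $W\setminus W'$ the sets in \eqref{eq:generic} agree and no $g_i$ vanishes. It follows that $g>0$ on $S\cap(W\setminus W')$ and that $g$ hits all targets in $W\setminus W'$. The latter is immediate for $k=1$. For $k\ge2$, the $k$ characters given by $g_1,\dots,g_k$ have trivial common kernel on a group of order $2^k$, so each is nontrivial.

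\smallskip\emph{Step 2: the targets missed by the solution on $W'$.}
By induction there is a polynomial $q$ that is good on $W'$. By Lemma \ref{lem:loj}(b) we may assume $q\ge0$ on all of $S$. Call a target in $W\setminus W'$ \emph{bad} if $q$ is positive at all of its points, and let $\mathcal K$ be the union of the bad targets.

The set $\mathcal K$ is compact. For $k=1$ it is semialgebraic. For $k\ge2$, consider the families $(\alpha_u)_{u\in\mathbb F_2^k}$ of points of $Y\cap(W\setminus W')\cap\{q>0\}$ that satisfy
$$
\alpha_u\alpha_v\alpha_t=\alpha_{u+v+t},\qquad \alpha_0\in S,\qquad \alpha_u\notin S\ \text{ for }u\ne0 .
$$
They form a closed subset of $X^{2^k}$. The identities $\alpha_u\alpha_u\alpha_t=\alpha_t$ force equal supports. If $\alpha_u=\alpha_v$, then $\alpha_{u+v}=\alpha_0$, and so $u=v$. These families are therefore exactly the parametrized bad targets, and $\mathcal K$ is a finite union of projections of a compact set.

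\smallskip\emph{Step 3: if $\alpha\in\mathcal K$, $\alpha\to z$ and $g(z)=0$, then $q(z)=0$.}
We have $z\in Y\cap W'$ and $q(z)\ge0$.

Let $k=1$. If $z\notin S$, then $\{z\}$ is a target in $W'$ that $q$ does not hit, which is impossible. So $z\in S$, and (A2) gives $z\in T_s$. Hence $q(z)=0$.

Let $k\ge2$, and let $\Phi$ be a bad target containing $\alpha$. Take $U$ and $\gamma\mapsto\bar\gamma$ from Lemma \ref{lem:spec}, and put
$$
H=\{\gamma\in\Phi:\ \bar\gamma\in S\}.
$$
This is a subgroup, namely the common kernel of the characters of those defining polynomials of $S$ that are not in $I(U)$. Write $|H|=2^a$. Then
\begin{equation}\label{eq:depth}
U\subseteq T_{j+a}=T_{s-(k-a)} .
\end{equation}
For $a\ge1$ this is (A4), since $H$ is an $a$-corner that collapses along $U$. For $a=0$ it follows from $\Phi\subseteq T_j$.

Suppose that $a<k$. We claim that $U\subseteq W'$. This is clear if $U=\supp z$. Otherwise the points $\bar\gamma$ take at most two values, so $a=k-1$, and the claim follows from \eqref{eq:depth} and \eqref{eq:contains}. Let $H'$ be a complement of $H$ in $\Phi$. The kernel of $\gamma\mapsto\bar\gamma$ lies in $H$, so $H'$ is mapped bijectively onto a $(k-a)$-corner in $Y\cap U$. By \eqref{eq:depth} this corner contains a target, and that target lies in $W'$. Hence $q(\bar\gamma)<0$ for some $\gamma\in\Phi$. Then $q(\gamma)<0$, although $\Phi$ is bad.

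Therefore $a=k$. By \eqref{eq:depth} we get $z\in U\subseteq T_s$, and $q(z)=0$.

\smallskip\emph{Step 4: gluing.}
By Steps 2 and 3 and Lemma \ref{lem:loj}(a), there is a polynomial
$$
p=q^N+\rho g,\qquad N\text{ odd},\quad\rho>0,
$$
that has the sign of $g$ on $\mathcal K$. It is nonnegative on $S\cap W$. On $W'$ it has the sign of $q$, so it vanishes on $T_s$ and hits the targets in $W'$.

Let $\Phi$ be a target in $W\setminus W'$. If $\Phi$ is bad, or if $q$ vanishes on $\Phi$, then $p$ has the sign of $g$ on $\Phi$ and hits it. In the remaining case both $q$ and $g$ hit $\Phi$. They are then negative at a common point. This is trivial for a singleton. For a corner it holds because $\{q>0\}$ and $\{g>0\}$ are proper subgroups, and no group is the union of two proper subgroups. At that point $p<0$. Thus $p$ is good on $W$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:formula}
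Let $R$ be a real closed field and let $S\ne R^m$ be a basic closed subset of $R^m$. Then
$$
\bs(S)=\max\{\,j+w(Z_j):\ j\ge0,\ Z_j\not\subseteq S\,\}.
$$
\end{theorem}

\begin{proof}
By Theorem \ref{th:lower} the maximum exists and is at most $\bs(S)$. Call it $s$. The chain $Z_0,\dots,Z_s$ satisfies (A1) and (A3) in $Y=R^m$ by the definition of $s$. It satisfies (A2) and (A4) by construction. Theorem \ref{th:reduction} gives $\bs(S)\le s$.
\end{proof}

\section{Upper Bounds for the Feasible Sets of Canonical Duality}

\subsection{Sets of Constant Local Dimension and Polyhedra}

A closed semialgebraic set of constant local dimension either has empty interior or is the closure of its interior. The same holds for a closed convex semialgebraic set. So the next theorem covers the question of \cite{AB} and every set $S_G$.

\begin{theorem}\label{th:pure}
Let $S\subseteq R^m$ be basic closed. If $\inte S=\emptyset$ or $S=\cl\inte S$, then $\bs(S)\le\binom m2+1$.
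\end{theorem}

\begin{proof}
For an algebraic set $Z$, let $\partial Z$ be the Zariski closure of $S\cap\cl(Z\setminus S)$. The latter set lies in the frontier of $Z\setminus S$, so $\partial Z$ is empty or has smaller dimension than $Z$ \cite[Section 2.8]{BCR}. If a corner in $Z$ collapses along $U$, then $U\subseteq\partial Z$, as one sees by specializing a point of the corner that is not in $S$. For $m=1$ the chain $R\supseteq\partial R$ is admissible in $R$. Let $m\ge2$.

Write $S=\{f_1\ge0,\dots,f_r\ge0\}$ with nonzero $f_l$. Let $E$ be the set where two non-proportional irreducible factors of $f_1\cdots f_r$ vanish. Then $\dim E\le m-2$. Put $B_{m-1}=\partial R^m$. Let $B_{m-2}$ be the union of $\partial B_{m-1}$ and the Zariski closure of $S\cap E\cap B_{m-1}$. For $e=m-2,\dots,1$ put $B_{e-1}=\partial B_e$. Then $\dim B_e\le e$, and $B_0$ is a finite subset of $S$.

Form a chain that starts with $T_0=R^m$ and $T_1=B_{m-1}$, and continues with $e$ copies of $B_{e-1}$ for $e=m-1,\dots,1$. Its length is $\binom m2+1$, and it satisfies (A1) and (A2) in $Y=R^m$.

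Let $i\ge1$ and $T_i=B_e$. A $k$-corner in $T_i$ has $k\le e$ by Theorem \ref{th:fans}(b). At least $e$ terms follow $T_i$, and the first $e$ of them contain $\partial B_e$. This gives (A3) and (A4) for $i\ge1$. For $i=0$, (A3) follows from $k\le m$, and (A4) is clear if $k=1$. Since $T_2=\dots=T_m=B_{m-2}$, it remains to show that $U\subseteq B_{m-2}$ whenever a $k$-corner $\Phi$ with $k\ge2$ collapses along $U$.

If $\inte S=\emptyset$, then $S\subseteq B_{m-1}$. Hence $\Phi\subseteq B_{m-1}$ and $U\subseteq\partial B_{m-1}\subseteq B_{m-2}$.

If $S=\cl\inte S$, then $S$ is the closure of $\{f_1>0,\dots,f_r>0\}$. Suppose that $U\not\subseteq E$. At most one irreducible factor $\pi$ vanishes on $U$, so we can write $f_l=\pi^{a_l}u_l$ with $u_l\notin I(U)$. If no factor vanishes on $U$, take $\pi=1$ and $a_l=0$. Consider the polynomials $u_l$ with $a_l$ even, and the products $u_lu_{l'}$ with $a_l$ and $a_{l'}$ odd. By continuity they are nonnegative on $S$. They are therefore positive at the points of $S$ with support $U$, and hence on $\Phi$. So at each point of $\Phi$ the $f_l$ with $a_l$ even are nonnegative, and the $f_l$ with $a_l$ odd all have the same sign. One inequality then defines $S\cap\Phi$ in $\Phi$, which contradicts $k\ge2$.

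Thus $U\subseteq E\cap B_{m-1}$. As $U$ is the support of a point of $S$, it follows that $U\subseteq B_{m-2}$. Theorem \ref{th:reduction} completes the proof.
\end{proof}

For $R=\real$, the next statement is due to Averkov and Br\"ocker \cite{AB}. Its extension to all real closed fields is what yields degree bounds.

\begin{theorem}\label{th:poly}
Every polyhedron $S\subseteq R^m$ with nonempty interior satisfies $\bs(S)\le m$.
\end{theorem}

\begin{proof}
Let $S$ be defined by affine functions $\ell_1,\dots,\ell_r$. For $0\le i\le m$, let $T_i$ be the union of the affine hulls of the faces of dimension at most $m-i$. The set $T_m$ consists of vertices, which gives (A1). The relative boundary of a face is a union of smaller faces, which gives (A2). A $k$-corner $\Phi$ in $T_i$ lies in the affine hull $L$ of one face, with $\dim L\le m-i$. Theorem \ref{th:fans}(b) then gives (A3).

Suppose that $\Phi$ collapses along $U$. Let $J$ be the set of those $\ell_t$ that vanish on $U$, and let $L'$ be their common zero set. Then $U\subseteq L'\subseteq L$. At some point of $S$ exactly the functions in $J$ vanish, so $L'$ is the affine hull of a face. The functions outside $J$ are positive on $\Phi$, so the signs of the functions in $J$ separate the points of $\Phi$.

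The restrictions to $L$ of the functions in $J$ span a space of dimension $\delta=\dim L-\dim L'$. A basis of this space defines an affine map $L\to R^\delta$, which sends $\Phi$ injectively onto a fan. By Theorem \ref{th:fans}(b), $k\le\delta$. Hence $\dim L'\le m-i-k$ and $U\subseteq T_{i+k}$. This is (A4), and Theorem \ref{th:reduction} applies.
\end{proof}

\begin{corollary}\label{cor:degree}
There are integers $D(m,r)$ and $D'(m,n)$ with the following properties. Every $m$-dimensional polyhedron in $\real^m$ with $r$ facets is defined by $m$ polynomial inequalities of degree at most $D(m,r)$. Every set \eqref{eq:pencil} is defined by $\binom m2+1$ polynomial inequalities of degree at most $D'(m,n)$.
\end{corollary}

\begin{proof}
Fix $m$ and $r$. The statement that $r$ affine inequalities define a set with nonempty interior and with no description by $m$ polynomials of degree at most $D$ is a first-order condition on their coefficients. These conditions become stronger as $D$ grows. If each could be satisfied over $\real$, the compactness theorem of first-order logic would give coefficients in a real closed field that satisfy all of them. This contradicts Theorem \ref{th:poly}. The second assertion follows from Theorem \ref{th:pure} in the same way.
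\end{proof}

\subsection{Pencils for Which $m$ Constraints Suffice}

From now on $R=\real$. The first result does not require $G$ to be affine or $S_G$ to be bounded.

\begin{theorem}\label{th:rank}
Let $G(\sigma)$ be a symmetric matrix of polynomials. Let $S_j$ be the set of $\sigma\in\real^m$ at which $G(\sigma)$ is positive semidefinite of corank at least $j$. If $\dim S_j\le\max\{m-j,0\}$ for all $j\ge1$, then $\bs(S_G)\le m$.
\end{theorem}

\begin{proof}
We may assume $S_G\ne\real^m$. Theorem \ref{th:lower}, applied to the polynomials $e_l(G(\sigma))$, gives $S_G\cap Z_j\subseteq S_j$. Let $j\ge1$ and $Z_j\not\subseteq S_G$. The set $S_G\cap Z_j$ is Zariski dense in $Z_j$, so it is infinite, and $1\le\dim Z_j\le m-j$. Hence $w(Z_j)\le m-j$. Also $w(Z_0)\le m$. Now apply Theorem \ref{th:formula}.
\end{proof}

For generic pencils we use the following result \cite[Theorem 1.1]{AB}. Suppose that at each point of a bounded basic closed set at most $r$ of its defining polynomials vanish, and that exactly $r$ vanish at only finitely many of its points. Then the set can be defined by $r$ inequalities.

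\begin{theorem}\label{th:generic}
Fix $m$ and $n$. For all $(A,C_1,\dots,C_m)$ outside a proper algebraic set, the spectrahedron \eqref{eq:pencil} satisfies $\bs(S_G)\le\min\{m,\lceil\sqrt{2m}\rceil+1\}$.
\end{theorem}

\begin{proof}
Let $r$ be the least positive integer with $\binom{r+1}2\ge m$. Then $r\le\lceil\sqrt{2m}\rceil$, and $r+1\le m$ if $m\ge3$. For $m\le2$ the bound $m$ is Theorem \ref{th:pure}. So it suffices to prove $\bs(S_G)\le r+1$, and we may assume $n>r$ and $S_G\ne\emptyset$.

The symmetric matrices of corank at least $j$ form a cone of codimension $\binom{j+1}2$. For generic data, the span $\mathcal L$ of $A,C_1,\dots,C_m$ therefore has dimension $m+1$, contains only finitely many lines of matrices of corank $r$, and contains no nonzero matrix of larger corank. Apply the quoted result to the polynomials $e_l$ on the affine space $\{M\in\mathcal L:\tr M=1\}$. The positive semidefinite matrices in this space are then defined by $r$ polynomials $q_1,\dots,q_r$.

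The affine space $G(\real^m)$ has some distance $\delta>0$ from the origin in the Frobenius norm. Hence $\tau=\tr G(\sigma)\ge\delta$ on $S_G$. The inequalities $\tau\ge\delta$ and $\tau^{\deg q_l}q_l(G(\sigma)/\tau)\ge0$, for $1\le l\le r$, are polynomial in $\sigma$ and define $S_G$.
\end{proof}

\begin{remark}
Consider sensor network localization with $N$ sensors and $m$ measured distances, and assume that each sensor is joined to an anchor by a path. The matrix constraint is equivalent to $\sum_i\sigma_iv_iv_i^T\succeq0$, where $v_i\in\real^N$ is the signed incidence vector of the $i$th edge with the anchor coordinates deleted. Thus $\bs(S_G)\le N$. Some $N$ of the $v_i$ form a basis. Setting the other multipliers to zero gives the section $\real^N_+$, which has an $N$-corner. Hence $\bs(S_G)=N\le m$, and the conjecture holds in the application that suggested it.
\end{remark}

\section{Extremal Instances}

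We start from a non-convex set that follows the idea of Scheiderer's examples \cite{Sch} and uses only quadratic polynomials. For $x\in\real^k$ put
$$
g_{jj}(x)=x_j\quad(1\le j\le k),\qquad g_{ij}(x)=x_j(x_i-j)\quad(1\le i<j\le k).
$$
Let $Q_k$ be the set where all these polynomials are nonnegative, and let $Q_k'=Q_k\cap\{\|x\|^2\le(k+1)^3\}$.

\begin{lemma}\label{lem:example}
Both $\bs(Q_k)$ and $\bs(Q_k')$ are at least $\binom{k+1}2$.
\end{lemma}

\begin{proof}
Let $V_j=\real^j\times\{0\}$ for $0\le j\le k$. Fix $j\ge1$. On $V_j$ use the coordinates $u_i=x_i-j$ for $i<j$, and $u_j=x_j$. Order the monomials in $u$ lexicographically, comparing the exponent of $u_j$ first. For $\varepsilon\in\{\pm1\}^j$, give each nonzero polynomial on $V_j$ the sign of its lowest term at $u=\varepsilon$. This defines a fan of $2^j$ points $\alpha_\varepsilon$ with support $V_j$. If a polynomial does not vanish on $V_{j-1}$, its lowest term does not contain $u_j$. So each $\alpha_\varepsilon$ specializes to the point with support $V_{j-1}$ that is defined by the same rule.

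The $g_{il}$ with $l>j$ vanish on $V_j$. Those with $l<j$ are positive at $u=0$, as is $(k+1)^3-\|x\|^2$. They are therefore positive at the $\alpha_\varepsilon$ and at these specializations. The $g_{il}$ with $l=j$ are $u_j$ and the products $u_iu_j$ with $i<j$. They vanish on $V_{j-1}$, and they are all nonnegative at $\alpha_\varepsilon$ exactly when $\varepsilon=(1,\dots,1)$.

For both sets, the fan is thus a $j$-corner that collapses along $V_{j-1}$. Hence $V_j\subseteq Z_t$ implies $V_{j-1}\subseteq Z_{t+j}$. Starting from $V_k=Z_0$, we find that the origin lies in $Z_{k+(k-1)+\dots+1}$. Theorem \ref{th:lower} gives the claim.
\end{proof}

We now place this set on the boundary of a convex body.

\begin{theorem}\label{th:sharp}
For every $m\ge1$ there is a compact spectrahedron $S\subseteq\real^m$ with nonempty interior, defined by convex quadratic and linear inequalities, such that $\bs(S)=\binom m2+1$.
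\end{theorem}

\begin{proof}
For $m=1$ take an interval. For $m\ge2$ put $k=m-1$ and
$$
S=\{(x,y)\in\real^k\times\real:\ \|x\|^2\le y\le m^3,\ \ \|x\|^2-g_{ij}(x)\le y\ \text{ for } 1\le i\le j\le k\}.
$$
The set is compact and has $(0,1/2)$ in its interior. The forms $\|x\|^2$ and $\|x\|^2-x_ix_j$, $i<j$, are positive definite. By Schur complements each constraint is a linear matrix inequality, so $S$ is a spectrahedron.

Let $p_1,\dots,p_s$ define $S$. The polynomials $p_l(x,\|x\|^2)$ define $Q_k'$, which contains a neighborhood of $(m,\dots,m)$. If none of them were identically zero, all would be positive at some point $x$ of this neighborhood. Then $(x,\|x\|^2)$ would be an interior point of $S$, which is impossible. So $Q_k'$ is defined by $s-1$ polynomials, and Lemma \ref{lem:example} gives $s-1\ge\binom m2$. The reverse inequality is Theorem \ref{th:pure}.
\end{proof}

Quadratic growth already occurs for matrices of order $O(m^2)$.

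\begin{theorem}\label{th:size}
For $m\ge2$ and $n\ge1$, the largest value $\mu(m,n)$ of $\bs(S_G)$ over the pencils \eqref{eq:pencil} satisfies
$$
\min\Big\{\frac n4,\frac{m^2}{16}\Big\}\le\mu(m,n)\le\min\Big\{n,\binom m2+1\Big\}.
$$
\end{theorem}

\begin{proof}
Only the lower bound remains to be proved. Let $k=\min\{\lfloor\sqrt n\rfloor,\lfloor m/2\rfloor\}\ge1$. In the variables $(x,y)\in\real^{2k}$, form the block diagonal pencil with blocks
$$
(x_j)\quad(1\le j\le k),\qquad
\begin{pmatrix}1&x_i-x_j\\ x_i-x_j&\ y_i+y_j-2jx_j\end{pmatrix}\quad(1\le i<j\le k).
$$
Its order is $k^2$. Under the substitution $y_i=x_i^2$, the determinant of the $2\times2$ block becomes $2g_{ij}(x)$. So any description of this spectrahedron gives a description of $Q_k$ with the same number of polynomials. Adding an identity block and unused variables does not affect this argument. By Lemma \ref{lem:example},
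$$
\mu(m,n)\ge\frac{k(k+1)}2\ge\frac{(k+1)^2}4\ge\min\Big\{\frac n4,\frac{m^2}{16}\Big\}.\qedhere
$$
\end{proof}

\section{Conclusions}

The number of inequalities needed by a basic closed set is determined by its corners and by the chain of algebraic sets on which the defining polynomials are forced to vanish. For sets of constant local dimension, for convex sets and for spectrahedra, the worst case is the same number $\binom m2+1$. In canonical duality, $m$ polynomial constraints can replace the matrix constraint for generic pencils and for sensor networks connected to their anchors. For $m\ge3$ they cannot do so for every pencil.

These results concern the existence of short descriptions and do not by themselves give a faster algorithm. A natural next step is to determine the growth of the degrees $D(m,r)$ and $D'(m,n)$ in Corollary \ref{cor:degree}.

\begin{thebibliography}{99}

\bibitem{ABR} C. Andradas, L. Br\"ocker, J.M. Ruiz: Constructible Sets in Real Geometry. Springer, Berlin (1996)

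\bibitem{AB} G. Averkov, L. Br\"ocker: Minimal polynomial descriptions of polyhedra and special semialgebraic sets. Adv. Geom. 12 (2012); arXiv:1002.0921

\bibitem{AH} G. Averkov, M. Henk: Three-dimensional polyhedra can be described by three polynomial inequalities. Discrete Comput. Geom. 42, 166--186 (2009)

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry. Springer, Berlin (1998)

\bibitem{BGH} H. Bosse, M. Gr\"otschel, M. Henk: Polynomial inequalities representing polyhedra. Math. Program. 103, 35--44 (2005)

\bibitem{Bro} L. Br\"ocker: On basic semialgebraic sets. Exposition. Math. 9, 289--334 (1991)

\bibitem{FGPST} H. Fawzi, J. Gouveia, P.A. Parrilo, J. Saunderson, R.R. Thomas: Lifting for simplicity: concise descriptions of convex sets. arXiv:2002.09788 (2020)

\bibitem{Gao} D.Y. Gao: Duality Principles in Nonconvex Systems: Theory, Methods and Applications. Kluwer, Dordrecht (2000)

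\bibitem{GH} M. Gr\"otschel, M. Henk: The representation of polyhedra by polynomial inequalities. Discrete Comput. Geom. 29, 485--504 (2003)

\bibitem{Lat} V. Latorre: A potential reduction method for canonical duality, with an application to the sensor network localization problem. arXiv preprint (March 2014)

\bibitem{Mar} M. Marshall: Spaces of Orderings and Abstract Real Spectra. Lecture Notes in Mathematics 1636. Springer, Berlin (1996)

\bibitem{Pau} A. Pauluhn: Diploma thesis (1990), as reported in \cite{AB}

\bibitem{Sch} C. Scheiderer: Stability index of real varieties. Invent. Math. 97, 467--483 (1989)

\bibitem{SZ} Z. Song, R. Zhang: A matrix Lee--Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)

\end{thebibliography}
\end{document}
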